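# Exact Reordering of Noisy Robinson Matrices: Optimal Row Separation and Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery, up to reversal, of the ordering of a permuted $n\times n$ Robinson matrix observed in independent sub-Gaussian noise of known level $\sigma$. No Toeplitz, Lipschitz, spectral or boundedness condition is imposed. Signal strength is measured by the row separation $\kappa_p$: the least $\ell_p$ distance between two rows, other than the extreme pair, on the columns outside the interval they span. It is positive exactly when the ordering is unique up to reversal. For i.i.d. noise of known variance, the minimax threshold is $\kappa_2\asymp\sigma(n\log n)^{1/4}$, and an $O(n^4)$ algorithm attains it. For heterogeneous noise, a second polynomial-time algorithm comes within a factor $O(\log\log n)$ of the lower bound $\sigma n^{1/(2p)}\sqrt{\log n}$, simultaneously for all $p\in[1,\infty]$. If the signal matrix is known and computation is unrestricted, the threshold falls to $\kappa_2\asymp\sigma\sqrt{\log n}$. For the Toeplitz model of Cai and Ma with the full permutation group, these results reduce the Frobenius separation sufficient for polynomial-time recovery from $\sigma n^2$ to $\sigma n^{1/4}$, up to logarithms.

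## I. Introduction

Suppose that the pairwise similarities of $n\ge3$ objects are recorded in a symmetric matrix

$$
Y=\Theta^\pi+Z,\qquad \Theta^\pi_{ij}=\Theta_{\pi(i)\pi(j)}. \tag{1}
$$

Here $\Theta$ is the signal matrix, $\pi(i)$ is the unknown position of object $i$, and $Z$ is noise. Diagonal entries play no role and are set to zero. The matrix reordering problem, also called seriation, is to recover $\pi$ from $Y$.

We work under two noise conditions.

- **(N1)** The variables $Z_{ij}$, $i<j$, are independent and satisfy $\mathbb E e^{xZ_{ij}}\le e^{\sigma^2x^2/2}$ for all real $x$, with $\sigma>0$ known.
- **(N2)** In addition to (N1), they are identically distributed with known variance $\sigma_0^2$.

### A. Reordering Robinson Matrices and Applications

The basic premise of seriation is that similarity decreases with distance along the ordering [2]. A symmetric matrix $\Theta$ is a *Robinson matrix* if

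$$
\Theta_{ik}\le\min\{\Theta_{ij},\Theta_{jk}\}\qquad\text{for all }i<j<k. \tag{2}
$$

We write $\mathcal R_n$ for this class.

Cai and Ma [1] developed a decision-theoretic framework for exact reordering when $\Theta$ is also Toeplitz. They asked whether efficient algorithms can reach the statistical limit, and proposed extending the theory to Robinson matrices and to heteroscedastic noise.

These extensions matter in their two motivating applications. In pseudotemporal ordering, a Toeplitz signal requires every cell to see the same similarity profile, which fails if differentiation changes speed or sampling is uneven. In genome assembly, it fails if contigs are unevenly spaced. Condition (2) accommodates both situations. However, it has order $n^2$ free parameters and provides no common profile to estimate by pooling rows.

### B. Exact Matrix Reordering

Reversing the ordering preserves (2). We therefore write $\hat\pi\sim\pi$ if $\hat\pi=\pi$ or $\hat\pi=n+1-\pi$, and call this event exact recovery.

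The signal strength used in [1], specialized to one matrix and the full symmetric group $\mathcal S_n$, is

$$
\rho(\Theta)=\min\{\|\Theta^\pi-\Theta\|_F:\ \pi\in\mathcal S_n,\ \Theta^\pi\ne\Theta\}.
$$

This quantity cannot govern recovery over $\mathcal R_n$. Take a weighted path on $n\ge6$ vertices with weight $iH$ on the edge $\{i,i+1\}$, except that $\{3,4\}$ has a tiny weight $\delta$. Then $\rho(\Theta)\ge H-\delta$ can be arbitrarily large. Yet moving the light edge to $\{1,4\}$ changes the ordering while changing the matrix by only $2\delta$ in Frobenius norm.

We instead measure how well the two ends of an interval are distinguished from outside it. For $a<b$ with $(a,b)\ne(1,n)$, define the nonnegative *contrast vector* $d^{ab}=(d^{ab}_j)_{j\notin[a,b]}$ by

$$
d^{ab}_j=\begin{cases}\Theta_{aj}-\Theta_{bj},&j<a,\\ \Theta_{bj}-\Theta_{aj},&j>b.\end{cases}
$$

The *row separation* is

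$$
\kappa_p(\Theta)=\min_{a<b,\ (a,b)\ne(1,n)}\|d^{ab}\|_p,\qquad 1\le p\le\infty. \tag{3}
$$

**Proposition 1 (Identifiability).** *The identity and its reversal are the only orderings under which $\Theta\in\mathcal R_n$ is Robinson if and only if $\kappa_2(\Theta)>0$.*

Distant pairs cannot be omitted from (3), since all adjacent contrasts in the path example are large. On the Toeplitz class of [1], we show that $\kappa_2\ge\rho/\sqrt8$.

### C. Main Results and Contributions

We prove the following.

1. *(Optimal polynomial-time reordering.)* Under (N2), an $O(n^4)$ algorithm achieves exact recovery with high probability for every unknown $\Theta\in\mathcal R_n$ with $\kappa_2\ge C\sigma(n\log n)^{1/4}$. If $C$ is replaced by a small constant, every estimator has worst-case error tending to one, even for Gaussian noise (Theorems 2 and 3).

2. *(Heterogeneous noise and all norms.)* Under (N1), one polynomial-time algorithm succeeds whenever $\kappa_p\ge C\sigma n^{1/(2p)}\sqrt{\log n}\,\log\log n$ for some $p\in[1,\infty]$. For each $p$, this is minimax optimal over (N1) up to the factor $\log\log n$ (Theorems 2 and 4).

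3. *(The cost of an unknown signal.)* If $\Theta$ is known, exhaustive least squares succeeds under (N1) when $\kappa_2\ge40\sigma\sqrt{\log n}$, and this order is minimax optimal (Theorems 1 and 2). Not knowing $\Theta$ therefore costs a polynomial factor.

4. *(Toeplitz matrices.)* For the class of [1] and the full permutation group, $\rho\ge C\sigma(n\log n)^{1/4}$ suffices in polynomial time under (N2) (Corollary 1).

Both algorithms also have a guarantee that needs no separation. With high probability, whatever they output is a correct initial segment of the ordering or of its reversal.

### D. Related Works

Noiseless Robinson matrices can be reordered by spectral and combinatorial methods [3], [4], [5]. Their ambiguities are described by modules [7], and Proposition 1 is a form of that known description. Our algorithms propagate the relation "on the same side of a pivot". The noiseless version of this relation underlies the paths avoiding a vertex in [6]. Chepoi and Seston [8] gave a constant-factor approximation algorithm for entrywise errors, which addresses the regime $p=\infty$. Our concern is the regime in which evidence must be accumulated over many entries.

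The statistical guarantees for efficient exact recovery that we know of require more than (2).

- For ridged monotone Toeplitz matrices, [1] requires Frobenius separation $\sigma n^2$ in polynomial time and $\sigma\sqrt{n\log n}$ by least squares.
- Bagaria et al. [16] and Ding et al. [17] treat hidden cycles and circular bands.
- Issartel, Giraud and Verzelen [10], following [9], obtain optimal polynomial-time rates for bi-Lipschitz matrices and extend their analysis to averaged versions of that condition.
- Cheshire and Issartel [13] study active sampling with a uniform gap between neighboring entries.

In the settings of [10] and [13], knowing the matrix does not improve the minimax rate. Our third result shows that the general Robinson class behaves differently.

For approximate ordering, see [11], [12] on graphons, and [14], [15] for evidence of a computational gap in Frobenius loss. That gap concerns matrices with no row separation assumption and is consistent with our results.

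The scale $n^{1/4}$ also arises in the max-row-norm analysis of bivariate isotonic matrices by Mao, Pananjady and Wainwright [18]. There, the difference of two rows has a single sign. For Robinson matrices the sign changes across an unknown set of columns, which is the main algorithmic obstacle. Our lower bounds use the standard sparse-mixture method of minimax testing; see [18], [19].

### E. Organization

Section II gives the statistical limits. Sections III and IV present the two algorithms. Section V draws the consequences for computation and for Toeplitz matrices, and Section VI lists open questions. Proofs are in Sections VII and VIII.

### F. Notation

We write $[n]=\{1,\dots,n\}$. Intervals of objects, such as $[a,b]$ and $(a,b)$, contain integers only. The $i$th row of a matrix $M$ is $M_{i\cdot}$. We also use

$$
\|x\|_*=\max\{\|x\|_\infty,\ \|x\|_1/\sqrt n\},\qquad \kappa_*(\Theta)=\min\|d^{ab}\|_*,
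$$

with the minimum taken as in (3). Since $\|x\|_p\le\|x\|_1^{1/p}\|x\|_\infty^{1-1/p}$,

$$
\kappa_p\le n^{1/(2p)}\kappa_*. \tag{4}
$$

The symbols $C,C_0,C_1$ denote absolute constants, and "sufficiently large $n$" refers to an absolute bound.

## II. Fundamental Statistical Limits for Robinson Matrices

### A. The Least Squares Estimator with a Known Signal

We begin with the benchmark in which only $\pi$ is unknown. Let

$$
\hat\pi^{lse}\in\arg\min_{\tau\in\mathcal S_n}\|Y-\Theta^\tau\|_F .
$$

**Theorem 1 (Known signal).** *Under (N1), if $\Theta\in\mathcal R_n$ and $\kappa_2(\Theta)\ge40\sigma\sqrt{\log n}$, then $\mathbb P(\hat\pi^{lse}\not\sim\pi)\le n^{-2}$ for every $\pi$.*

The proof shows that at most $n^{2r+1}$ permutations change exactly $r$ rows by $\kappa_2/4$ or more. This count plays the role of the bound on near-minimum cuts in [20] and of the enumeration of nearest neighbor graphs in [17]. It follows from a deterministic lemma.

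**Lemma 1 (Rigidity).** *Let $\Theta,\widetilde\Theta\in\mathcal R_n$ and $\tau\in\mathcal S_n$. Call object $i$ quiet if $\|\Theta_{i\cdot}-\widetilde\Theta^\tau_{i\cdot}\|_2<\kappa_2(\Theta)/2$.*

*(a) If $\tau(1)=1$ and every object moved by $\tau$ is quiet, then $\tau=\mathrm{id}$.*

*(b) If every object is quiet, then $\tau\sim\mathrm{id}$.*

### B. Fundamental Information Thresholds

**Theorem 2 (Lower bounds).** *In each of the following settings,*

$$
\inf_{\hat\pi}\ \sup\ \mathbb P(\hat\pi\not\sim\pi)\longrightarrow1\qquad(n\to\infty),
$$

*where the supremum is over $\pi\in\mathcal S_n$ and the indicated signals and noise laws.*

*(a) The noise is i.i.d. $N(0,\sigma^2)$, and $\Theta$ ranges over the Robinson matrices with $\kappa_2\ge\frac14\sigma(n\log n)^{1/4}$.*

*(b) The noise ranges over (N1), and $\Theta$ ranges over the Robinson matrices with $\kappa_p\ge\frac1{20}\sigma n^{1/(2p)}\sqrt{\log n}$ for all $p\in[1,\infty]$.*

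*(c) The noise is i.i.d. $N(0,\sigma^2)$, and $\Theta$ is a particular known Robinson matrix with $\kappa_2\ge\frac14\sigma\sqrt{\log n}$.*

In the hard instances for (a), the ordering is known except within disjoint adjacent pairs. The rows of each pair differ on an unknown set of about $\sqrt{n\log n}$ columns. The next section shows that, up to a constant, the whole problem is no harder than these local comparisons.

## III. Efficient Matrix Reordering via Peeling

Our procedure repeatedly identifies the next object in the ordering. To test a candidate $u$, called the *pivot*, it tries to establish that all remaining objects lie to the right of $u$.

A test maintains a list of *witnesses* $j_1,j_2,\dots$ whose sides relative to $u$ have been decided. Witness $j_s$ has sign $e_s=+1$ if it is on the right and $e_s=-1$ if it is on the left. The first $t_0$ witnesses are supplied as input. The others are *admitted* one at a time, each with sign $+1$. For $t\ge t_0$, put

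$$
U_t=[n]\setminus\{u,j_1,\dots,j_t\},\qquad X_{vs}=e_s(Y_{vj_s}-Y_{uj_s})\quad(v\in U_t,\ s\le t).
$$

All choices below are made in a fixed order of the observed labels.

> **Algorithm 1 (Peeling).**
>
> 1. For each ordered pair $u\ne z$, run the test with pivot $u$ and the single initial witness $z$, of sign $+1$. Start a list $P$ with the first accepted pivot.
> 2. While $|P|<n$, run the test for each pivot $u\notin P$, with initial witnesses $P$, all of sign $-1$. Append the first accepted pivot to $P$.
>
> If no pivot is accepted at some step, stop. Output the current list.

If the witnesses have the correct sides and $v$ lies to the left of $u$, then every $X_{vs}$ has nonpositive signal. Significant positive evidence therefore places $v$ on the right.

The converse fails. If $v$ is on the right, a witness between $u$ and $v$ may be more similar to $u$. Such negative terms can cancel all the positive evidence. A sum of squares avoids this cancellation, but it does not identify the side of $v$.

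We use a signed statistic and an unsigned statistic at different times. Define

$$
S_t(v)=\sum_{s\le t}X_{vs}|X_{vs}|,\qquad Q_t(v)=\sum_{s\le t}(X_{vs}^2-2\sigma_0^2),
$$

and let $\eta=C_0\sigma^2\sqrt{n\log n}$, with $C_0$ from Lemma 3.

> **Algorithm 2 (Two-threshold test).** Starting at $t=t_0$, repeat:
>
> 1. If $U_t$ is empty, accept.
> 2. *Certify* each $v\in U_t$ with $S_t(v)>\eta$. Certificates are permanent.
> 3. If a certified $v\in U_t$ has $Q_t(v)>7\eta$, admit it as $j_{t+1}$ and increase $t$. Otherwise, reject.

An object is admitted only when its signal is well above the level needed for certification. By monotonicity, all remaining objects to its right have been certified by then. Each object thus receives its certificate before any cancellation can affect it.

**Theorem 3 (Optimal polynomial-time reordering).** *Assume (N2) and let $n$ be sufficiently large. Algorithm 1 with the test in Algorithm 2 uses $O(n^4)$ arithmetic operations. For every $\Theta\in\mathcal R_n$ and $\pi\in\mathcal S_n$, the following hold with probability at least $1-n^{-2}$.*

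*(a) The output is a possibly empty initial segment of the true ordering or its reversal.*

*(b) If $\kappa_2(\Theta)\ge C\sigma(n\log n)^{1/4}$, the output contains all $n$ objects.*

## IV. Matrix Reordering under Heterogeneous Noise

Algorithm 2 uses the common variance to center $Q_t$. Its guarantee also misses contrasts that are very small on very many columns. Linear statistics address both issues, provided that the cancellation can be removed.

To remove it, we keep a *reference set* $B$ of objects with low scores. When the pivot is correct, these lie between the pivot and all admitted witnesses. The witnesses that cause cancellation turn out to be more similar to $B$ than the useful witnesses admitted after them. A threshold on average similarity to $B$ therefore separates the two groups. When $B$ becomes too small for accurate averaging, we lower the admission level. This is needed only $O(\log\log n)$ times.

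Set

$$
\ell=8\sigma\sqrt{\log n},\quad L=\lceil\log_2\log_2(2n)\rceil,\quad \lambda_k=4\ell(L-k),\quad N_k=n\,2^{1-2^k}.
$$

Thus $N_0=n$, $N_{k+1}=N_k^2/(2n)$ and $N_L\le1$.

When $j_s$ is admitted, the algorithm records the current reference set $B_s$ and the average

$$
\hat h_s=\frac1{|B_s|}\sum_{w\in B_s}Y_{wj_s}.
$$

Let $\mathcal C_t$ consist of the integer multiples of $\ell/n$ that lie within $3\ell$ of some $Y_{uj_s}$ with $s\le t$. For $v\in U_t$, define

$$
G_t(v)=\max_{r\le t}\ \max\Big\{X_{vr},\ \frac1{\sqrt n}\sum_{s\le r}X_{vs}\Big\},
$$

$$
F_t(v)=\max_{c\in\mathcal C_t}\ \frac1{\sqrt n}\sum_{t_0<s\le t}\mathbf 1\{v\notin B_s,\ \hat h_s\le c\}\,X_{vs}.
$$

> **Algorithm 3 (Filtered test).** Start at $t=t_0$. In each stage $k=0,\dots,L-1$, repeat:
>
> 1. Set $B=\{w\in U_t:G_t(w)\le\lambda_k-2\ell\}$. If $|B|<N_{k+1}$, end the stage.
> 2. If some $v\in U_t$ has $\max\{G_t(v),F_t(v)\}>\lambda_k$, admit it as $j_{t+1}$, record $B_{t+1}=B$, and increase $t$. Otherwise, reject.
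>
> Accept when the last stage ends.

**Theorem 4 (Heterogeneous noise).** *Assume (N1) and let $n$ be sufficiently large. Algorithm 1 with the test in Algorithm 3 uses $O(n^6)$ arithmetic operations. For every $\Theta\in\mathcal R_n$ and $\pi\in\mathcal S_n$, the following hold with probability at least $1-n^{-2}$.*

*(a) The output is a possibly empty initial segment of the true ordering or its reversal.*

*(b) If $\kappa_*(\Theta)\ge C\sigma\sqrt{\log n}\,\log\log n$, the output contains all $n$ objects.*

By (4), the condition in (b) holds whenever

$$
\kappa_p(\Theta)\ge C\sigma n^{1/(2p)}\sqrt{\log n}\,\log\log n
$$

for some $p$. The algorithm does not need to know $p$.

**Remark 1.** The lower Lipschitz condition of [10] reads $d_j^{ab}\ge\alpha(b-a)/n$, and it implies $\kappa_1\ge\alpha(n-2)/n$. Up to the factor $\log\log n$, Theorem 4 therefore contains their exact recovery condition $\alpha\gtrsim\sigma\sqrt{n\log n}$.

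## V. Interplay Between Computational Efficiency and Statistical Accuracy

Theorems 2(a) and 3 show that, under (N2), the minimax $\kappa_2$ threshold has the same order with and without a polynomial-time constraint. Under (N1), Theorems 2(b) and 4 confine any gap to a factor $O(\log\log n)$.

Now let $\Theta_{ij}=\theta_{|i-j|}$ belong to the ridged monotone Toeplitz class of [1]:

$$
\theta_1\ge\dots\ge\theta_{n-1}\ge0,\qquad \theta_1-\theta_{\lceil n/2\rceil}\ge\theta_{\lceil n/2\rceil}-\theta_{n-1}. \tag{5}
$$

**Corollary 1.** *Assume (5) and $\theta_1>\theta_{n-1}$. Then $\kappa_2(\Theta)\ge\rho(\Theta)/\sqrt8$. For sufficiently large $n$, exact recovery is achieved in polynomial time, without knowledge of $\theta$ and with probability at least $1-n^{-2}$, in each of these cases.*

*(a) (N2) holds and $\rho(\Theta)\ge C\sigma(n\log n)^{1/4}$.*

*(b) (N1) holds and $\rho(\Theta)\ge C\sigma n^{1/4}\sqrt{\log n}\,\log\log n$.*

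*(c) (N1) holds, $\rho(\Theta)\ge C\sigma\sqrt{\log n}\,\log\log n$, and the profile is linear, a power law $\theta_i=Mi^{-\beta}$, or a flat band $\theta_i=M\mathbf 1\{i\le k\}$ with $k<\lfloor n/2\rfloor$.*

Cai and Ma asked whether polynomial-time recovery is possible at separations between $\sigma\sqrt{n\log n}$ and $\sigma n^2$. Corollary 1 gives a positive answer throughout this range, and below it, when the candidate set is $\mathcal S_n$.

Their framework also allows a restricted candidate set, with the separation computed within that set. Their $\sigma\sqrt{n\log n}$ lower bound uses such a restriction. Corollary 1 does not address that version of the question.

## VI. Discussion

Our lower bounds are minimax statements, and particular matrices can be much easier, as Corollary 1(c) shows. We do not claim that the rate in Corollary 1(a) is optimal for the Toeplitz subclass.

Three questions remain. The first is whether the factor $\log\log n$ in Theorem 4 can be removed. The second is whether Theorem 1 can be attained in polynomial time for every known Robinson matrix. The third concerns the separation itself. Definition (3) compares single rows, so it excludes tied objects and does not use the information gained by averaging many rows at the ends of a long interval. A theory that allows such averaging would cover further matrices.

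## VII. Proof of Main Results

We rescale so that $\sigma=1$. In the upper bounds we name each object by its true position, so that $\pi=\mathrm{id}$. This only changes the fixed rule for making choices, and the arguments hold for any such rule.

### A. Proof of Theorem 1

Write $\kappa=\kappa_2(\Theta)$. For $\tau\in\mathcal S_n$, set

$$
D(\tau)=\{i:\|\Theta^\tau_{i\cdot}-\Theta_{i\cdot}\|_2\ge\kappa/4\}.
$$

By Lemma 1(b), $D(\tau)$ is nonempty whenever $\tau\not\sim\mathrm{id}$.

We claim that $\tau$ is determined by the set $D=D(\tau)$, the restriction of $\tau$ to $D$, and $\tau^{-1}(1)$. Suppose that $\tau$ and $\tau'$ share these data. Any object $i$ with $\tau(i)\ne\tau'(i)$ lies outside $D$, so $\|\Theta^\tau_{i\cdot}-\Theta^{\tau'}_{i\cdot}\|_2<\kappa/2$. After relabeling the objects by $\tau$, Lemma 1(a) gives $\tau'\tau^{-1}=\mathrm{id}$. This proves the claim. Hence at most $n^{2r+1}$ permutations have $|D(\tau)|=r$.

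For such a permutation, $E=\Theta^\tau-\Theta$ satisfies $\|E\|_F^2\ge r\kappa^2/16$. Least squares can select $\tau$ only if

$$
\sum_{i<j}Z_{ij}E_{ij}\ge\frac12\sum_{i<j}E_{ij}^2 .
$$

This event has probability at most $\exp(-\|E\|_F^2/16)\le\exp(-r\kappa^2/256)\le n^{-6r}$. The error probability is therefore at most $\sum_{r\ge1}n^{1-4r}\le n^{-2}$. ∎

### B. Proof of Theorem 2

*Construction.* Let $q=\lfloor n/4\rfloor$ and $J=\{2q+1,\dots,n\}$, so that $|J|\ge n/2$. Put $x_a=\lceil a/2\rceil$ for $a\le2q$ and $x_a=a-q$ for $a\in J$. Fix $\mu>0$ and $\epsilon\in[\frac14n^{-1/2},1]$, and let $H=(n+1)\mu$.

Start from the matrix with entries $-H|x_a-x_b|$. For $i\le q$ and $j\in J$, add $\mu V_{ij}$ to the entries $(2i,j)$ and $(j,2i)$, where the $V_{ij}$ are independent Bernoulli$(\epsilon)$ variables. Call the result $\Theta$.

Consider $a<b$ and a column $j\notin[a,b]$. If $x_a<x_b$, then $d^{ab}_j\ge H-\mu=n\mu$. Otherwise $(a,b)=(2i-1,2i)$ for some $i\le q$, and $d^{ab}_j$ equals $\mu V_{ij}$ on $J$ and zero elsewhere. All contrasts are nonnegative, which is equivalent to (2).

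By a Chernoff bound, with probability $1-o(1)$ we have $\sum_jV_{ij}\ge\epsilon n/4$ for every $i$. On this event,

$$
\kappa_p(\Theta)\ge\mu(\epsilon n/4)^{1/p}\qquad\text{for all }p\in[1,\infty]. \tag{6}
$$

Let $\pi$ exchange $2i-1$ and $2i$ when $\omega_i=1$, where $\omega_1,\dots,\omega_q$ are independent fair bits. Since $\pi(n)=n$, recovering $\pi$ up to reversal determines $\omega$.

*Reduction to testing.* All noise is standard normal, except possibly at the entries with positions $(2i,j)$, $j\in J$. There its law may depend on $V_{ij}$. Let $\nu_0=N(0,1)$, and let $\nu_1$ be the marginal law of $\mu V_{ij}$ plus the noise at that entry.

Subtract the starting matrix, which is invariant under the exchanges. The blocks $\{2i-1,2i\}\times J$ are independent over $i$, and the remaining entries carry no information about $\omega$. According to the value of $\omega_i$, block $i$ has law $(\nu_0\otimes\nu_1)^{\otimes|J|}$ or $(\nu_1\otimes\nu_0)^{\otimes|J|}$.

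Write $\chi^2=\chi^2(\nu_1\|\nu_0)$. Jensen's inequality gives $\int\sqrt{d\nu_0\,d\nu_1}\ge(1+\chi^2)^{-1/2}$. The two block laws thus have affinity at least $e^{-n\chi^2}$. The Bayes error for two equally likely laws is at least one quarter of their squared affinity. Consequently, if

$$
\chi^2\le\frac{\log n}{4n}, \tag{7}
$$

the Bayes probability of recovering every bit is at most $(1-\frac14n^{-1/2})^q=o(1)$. Conditioning the prior on the event giving (6) changes this by $o(1)$. It remains to choose parameters satisfying (7).

*Part (a).* Use Gaussian noise, $\mu=1$ and $\epsilon=\frac13\sqrt{(\log n)/n}$. Then $\chi^2=\epsilon^2(e-1)$ satisfies (7), and (6) gives $\kappa_2^2\ge\sqrt{n\log n}/12$.

*Part (b).* Take $\epsilon=\frac14n^{-1/2}$. Let $g$ be standard normal with density $\varphi$, and choose $y$ with $\mathbb P(g>y)=\epsilon$. Put

$$
V=\mathbf 1\{g>y\},\qquad \mu=\frac{\varphi(y)}{\epsilon(1-\epsilon)}.
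$$

Then $\mathbb E[g\mid V]=\mu V-\epsilon\mu$. The usual Gaussian tail estimates give $\mu=(1+o(1))\sqrt{\log n}$.

Given $V$, take the noise to be $g-\mathbb E[g\mid V]$, a centered truncated normal. Every exponential tilt of this law is a translate of a unit-variance normal restricted to a half-line. By the Brascamp–Lieb inequality [21], such a law has variance at most one. The logarithmic moment generating function therefore has second derivative at most one, and (N1) holds.

Signal plus noise equals $g+\epsilon\mu$. Hence

$$
\chi^2=e^{\epsilon^2\mu^2}-1=(1+o(1))\frac{\log n}{16n},
$$

which gives (7). By (6), $\kappa_p\ge\mu n^{1/(2p)}/16$ for every $p$.

*Part (c).* Use Gaussian noise, $\epsilon=1$ and $\mu^2=(\log n)/(5n)$. Now $\Theta$ is deterministic, $\chi^2=e^{\mu^2}-1$ satisfies (7) for large $n$, and $\kappa_2^2=\mu^2|J|\ge(\log n)/10$. ∎

### C. Reduction of Theorems 3 and 4 to a Single Test

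Call an input *valid* if it is of the type used in Step 1 of Algorithm 1, or if its list $P$ is an initial segment of the true ordering or its reversal. The valid inputs form a deterministic family of size at most $3n^2$.

When analyzing one valid input, we reverse the true ordering if necessary. We may then assume that either the initial witness satisfies $z>u$, or $P=(1,\dots,t_0)$. It suffices to prove two properties simultaneously for all valid inputs.

- **Soundness.** The test rejects if some object to the left of $u$ is not an initial witness.
- **Completeness.** Under the stated separation, it accepts if $(u,z)=(1,n)$, or if $P=(1,\dots,u-1)$.

By induction, soundness ensures that Algorithm 1 only calls valid inputs and only appends correct objects. Completeness ensures that it does not stop early.

Write $X_{vs}=m_{vs}+W_{vs}$, where

$$
m_{vs}=e_s(\Theta_{vj_s}-\Theta_{uj_s}),\qquad W_{vs}=e_s(Z_{vj_s}-Z_{uj_s}).
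$$

**Lemma 2 (Signs).** *Fix a valid input, oriented as above, and a time $t\ge t_0$.*

*(a) If $v\in U_t$, $v<u$, and all admitted witnesses lie to the right of $u$, then $m_{vs}\le0$ for all $s\le t$.*

*(b) For an input in the completeness property, let $v,b\in U_t$ with $v\le b$. If $s\le t$ and $j_s\notin(u,b)$, then $0\le m_{vs}\le m_{bs}=d^{ub}_{j_s}$.*

The witnesses depend on the data. However, a test reads the row of a witness only after selecting that witness. This yields the following two concentration lemmas without sample splitting. Put $D_t(v)=\sum_{s\le t}m_{vs}^2$.

**Lemma 3.** *Assume (N2). For a suitable $C_0$ and sufficiently large $n$, with probability at least $1-n^{-2}$, every run of Algorithm 2 on a valid input satisfies the following for all $t\ge t_0$ and $v\in U_t$.*

*(a) $\frac12D_t(v)-\eta\le Q_t(v)\le\frac32D_t(v)+\eta$.*

*(b) If $m_{vs}\ge0$ for all $s\le t$, then $S_t(v)\ge\frac12D_t(v)-\eta$.*

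*(c) If $m_{vs}\le0$ for all $s\le t$, then $S_t(v)\le\eta$.*

**Lemma 4.** *Assume (N1). For sufficiently large $n$, with probability at least $1-n^{-2}$, we have $\max|Z_{ij}|\le\ell/2$, and every run of Algorithm 3 on a valid input satisfies*

$$
\Big|\sum_{s\le r}W_{vs}\Big|\le\ell\sqrt n,\qquad
\Big|\sum_{t_0<s\le t}\mathbf 1\{v\notin B_s,\ \hat h_s\le c\}W_{vs}\Big|\le\ell\sqrt n
$$

*for all $t\ge t_0$, $r\le t$, $v\in U_t$ and $c\in\mathcal C_t$. Moreover, for each admitted witness,*

$$
\Big|\hat h_s-\frac1{|B_s|}\sum_{w\in B_s}\Theta_{wj_s}\Big|\le\frac{\ell}{\sqrt{|B_s|}} .
$$

### D. Proof of Theorem 3

Work on the event of Lemma 3.

*Soundness.* As long as all admitted witnesses lie to the right of $u$, Lemmas 2(a) and 3(c) show that no object to its left is certified. By induction, no such object is ever admitted. If one exists in $U_{t_0}$, the test rejects.

*Completeness.* Choose $C$ so that $\kappa_2^2>16\eta$. Suppose that the test rejects at time $t$, and let $b=\max U_t$. Then $b>u$, the pair $u,b$ is not the extreme pair, and every object outside $[u,b]$ is a witness. By Lemma 2(b),

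$$
D_t(b)\ge\|d^{ub}\|_2^2>16\eta .
$$

Thus $Q_t(b)>7\eta$. We show that $b$ is certified, which contradicts rejection.

If no witness lies in $(u,b)$, all $m_{bs}$ are nonnegative. Lemma 3(b) then gives $S_t(b)>\eta$.

Otherwise, let $v=j_{r+1}$ be the first witness in $(u,b)$. It is not an initial witness, so $r\ge t_0$ and $Q_r(v)>7\eta$. Lemma 3(a) gives $D_r(v)>4\eta$. At time $r$ no witness lies in $(u,b)$, so $m_{bs}\ge m_{vs}\ge0$ for all $s\le r$. Therefore

$$
S_r(b)\ge\tfrac12D_r(b)-\eta\ge\tfrac12D_r(v)-\eta>\eta,
$$

and $b$ was certified by time $r$.

Each test makes $O(n^2)$ updates, and Algorithm 1 runs $O(n^2)$ tests. ∎

### E. Proof of Theorem 4

Work on the event of Lemma 4. The score $G_t(v)$ is nondecreasing in $t$, and the levels $\lambda_k$ decrease, so the reference sets are nested. An object in the current reference set therefore has $F_t(v)=0$ and cannot be admitted. In particular, $j_s\notin B_s$.

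*Soundness.* As long as all admitted witnesses lie to the right of $u$, every remaining $v<u$ has $\max\{G_t(v),F_t(v)\}\le\ell$. Since $\lambda_k-2\ell\ge2\ell$ in every stage, such an object stays in $B$ and is not admitted. By induction this holds throughout the run. Acceptance requires $|B|<N_L\le1$, so the test rejects if such an object exists.

*Completeness.* We proceed in four steps.

**Step I: The reference sets lie to the left of the admitted witnesses.** Suppose that $v,b\in U_t$, $v<b$, and no witness lies in $(u,b)$. Lemmas 2(b) and 4 give

$$
\max\{G_t(v),F_t(v)\}\le\|(m_{vs})_{s\le t}\|_*+\ell\le\|(m_{bs})_{s\le t}\|_*+\ell\le G_t(b)+2\ell. \tag{8}
$$

Apply (8) just before the first admission from $(u,b)$. If this admission occurs in stage $k$ or earlier, then

$$
G(b)>\lambda_k-2\ell \tag{9}
$$

at that time and afterwards, for as long as $b$ is not a witness. So $b$ belongs neither to the reference set recorded at that admission nor to a later one. Together with $j_s\notin B_s$, this proves

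$$
B_s\subseteq(u,j_r)\qquad\text{whenever }t_0<r\le s. \tag{10}
$$

**Step II: A rejection confines the cancellation to few witnesses.** Suppose that the test rejects in stage $k$ at time $t$, and let $b=\max U_t$. As before, $d^{ub}$ is defined and every object outside $[u,b]$ is a witness. Also,

$$
G_t(b)\le\lambda_k,\qquad F_t(b)\le\lambda_k. \tag{11}
$$

Call a witness *inner* if it lies in $(u,b)$, and *outer* otherwise. We claim that there are at most $N_k$ inner witnesses and that all were admitted in stage $k$.

This is clear for $k=0$. For $k\ge1$, let $t'$ be the time at which stage $k-1$ ended. No inner witness existed then, since (9) would give $G_t(b)>\lambda_{k-1}-2\ell>\lambda_k$. By (8), every $v\in(u,b)$ satisfies

$$
G_{t'}(v)\le G_{t'}(b)+2\ell\le\lambda_k+2\ell=\lambda_{k-1}-2\ell .
$$

Thus $(u,b)$ was contained in the last reference set of stage $k-1$, which had fewer than $N_k$ elements. This proves the claim.

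Put $\xi=\ell/\sqrt{\max\{1,N_{k+1}\}}$. Then $\ell/n\le\xi\le\ell$ and $N_k\xi\le\ell\sqrt{2n}$. Each average $\hat h_s$ computed in stage $k$ has error at most $\xi$.

Call an inner witness $j_s$ *harmful* if $m_{bs}<-3\xi$. Over any set of inner witnesses that are not harmful,

$$
\sum m_{bs}\ge-3\xi N_k\ge-5\ell\sqrt n. \tag{12}
$$

**Step III: The signal before the first harmful witness is small.** Let $j_r$ be the first harmful witness, with $r=t+1$ if there is none. By (11) and Lemma 4, $\sum_{s<r}m_{bs}\le(\lambda_k+\ell)\sqrt n$. Using (12), we obtain

$$
\sum_{s<r,\ j_s\text{ outer}}m_{bs}\le(\lambda_k+6\ell)\sqrt n. \tag{13}
$$

**Step IV: The signal after it is also small.** Suppose that $r\le t$. All witnesses from $j_r$ onward were admitted in stage $k$. Let $j^*$ be the rightmost harmful witness and put $h=\Theta_{uj^*}$. By definition, $\Theta_{j^*b}<h-3\xi$.

If $j_s$ is harmful and $w\in B_s$, then (10) gives $u<w<j_s\le j^*$. By (2), $\Theta_{wj_s}\ge h$. Hence

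$$
\hat h_s\ge h-\xi .
$$

If $j_s$ is outer, $s>r$ and $w\in B_s$, then (10) gives $w<j_r\le j^*<b<j_s$. In particular $b\notin B_s$, and (2) gives $\Theta_{wj_s}\le\Theta_{j^*b}$. Hence

$$
\hat h_s<h-2\xi .
$$

Choose a multiple $c$ of $\ell/n$ in $[h-2\xi,h-\xi)$. It lies within $3\ell$ of $Y_{uj^*}$, so $c\in\mathcal C_t$. The filtered sum for $b$ at level $c$ includes every outer witness with $s>r$ and no harmful witness. Any other outer terms have nonnegative signal, and the inner terms obey (12). Thus (11) and Lemma 4 give

$$
\sum_{s>r,\ j_s\text{ outer}}m_{bs}\le(\lambda_k+6\ell)\sqrt n. \tag{14}
$$

If $r=t+1$, this sum is empty and (14) also holds.

The values $m_{bs}$ at outer witnesses are exactly the coordinates of $d^{ub}$. Each is at most $\lambda_k+\ell$ by (11). Adding (13) and (14), we conclude that

$$
\kappa_*\le\|d^{ub}\|_*\le2\lambda_0+12\ell=(8L+12)\ell .
$$

For $C$ large enough, this contradicts the hypothesis and proves completeness.

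Finally, each run uses $O(n^2)$ grid values. Maintaining the filtered sums for all objects and witnesses costs $O(n^4)$ operations per test, and $O(n^6)$ in total. ∎

## VIII. Proof of Technical Results

### A. Rigidity: Proof of Lemma 1

Put $\Theta'=\widetilde\Theta^\tau$ and $E=\Theta-\Theta'$. We first prove the following implication.

> Let $u<b$ be quiet objects other than the pair $1,n$. Suppose that, under $\tau$, every $j<u$ precedes both $u$ and $b$, and every $j>b$ follows $u$. Then $\tau(b)>\tau(u)$.

If instead $\tau(b)<\tau(u)$, the Robinson property of $\widetilde\Theta$ gives $\Theta'_{uj}\le\Theta'_{bj}$ for $j<u$, and $\Theta'_{bj}\le\Theta'_{uj}$ for $j>b$. Thus $0\le d^{ub}_j\le|E_{uj}|+|E_{bj}|$ for every $j\notin[u,b]$. This yields $\|d^{ub}\|_2<\kappa_2(\Theta)$, a contradiction.

(a) Suppose that $\tau\ne\mathrm{id}$. Let $u\ge2$ be the smallest moved object and put $y=\tau(u)>u$. We show by descending induction that $\tau(b)>y$ for $b=n,\dots,y$. If $b$ is fixed, then $b\ne y$, so $\tau(b)=b>y$. If $b$ is moved, then $u$ and $b$ are quiet and the implication applies. We have placed $n-y+1$ objects in $n-y$ positions, which is impossible.

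(b) Reversing both $\tau$ and $\widetilde\Theta$ leaves $\Theta'$ unchanged, so we may assume that $\tau(1)<\tau(n)$. Apply the implication with $u=1$ and $b=n-1,\dots,2$. It gives $\tau(1)=1$, and (a) completes the proof. ∎

### B. Identifiability: Proof of Proposition 1

Suppose that $\kappa_2>0$ and $\Theta=\widetilde\Theta^\tau$ with $\widetilde\Theta\in\mathcal R_n$. Every object is quiet, so Lemma 1(b) gives $\tau\sim\mathrm{id}$.

Conversely, suppose that $d^{ab}=0$. Each outside column is monotone on $[a,b]$ and takes equal values at the ends, so it is constant there. Reverse this interval. Inequality (2) is clearly preserved for triples with zero, one or three members in $[a,b]$.

For inside objects $i,i'$ and an outside object $j$, we have $\Theta_{ji}=\Theta_{ji'}\le\Theta_{ii'}$. Hence (2) holds with either order of $i$ and $i'$. The new Robinson ordering is neither the identity nor its reversal. ∎

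### C. Signs: Proof of Lemma 2

For (a), a witness $j$ of sign $-1$ satisfies $j<v<u$, so $\Theta_{uj}\le\Theta_{vj}$. A witness of sign $+1$ satisfies $v<u<j$, so $\Theta_{vj}\le\Theta_{uj}$.

For (b), all remaining objects lie to the right of $u$. A witness $j<u$ has sign $-1$, and $\Theta_{uj}\ge\Theta_{vj}\ge\Theta_{bj}$. A witness $j>b$ has sign $+1$, and $\Theta_{uj}\le\Theta_{vj}\le\Theta_{bj}$. ∎

### D. Concentration along a Run: Proofs of Lemmas 3 and 4

Fix a valid input. Let $\mathcal F_s$ be generated by the first $s$ witnesses and their rows of $Y$, and keep it constant after the test stops. The decision to continue, the witness $j_s$ and, where applicable, the set $B_s$ are $\mathcal F_{s-1}$-measurable.

For fixed $i_1,\dots,i_{s-1}$, the event that these are the first witnesses depends only on their rows. Therefore, conditionally on $\mathcal F_{s-1}$, the noise entries with neither index among those witnesses remain independent and keep their original laws.

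For a fixed $v\in U_{t_0}$, we set all summands below to zero from the time at which $v$ is admitted or the test stops. This truncation is predictable.

**Proof of Lemma 3.** Conditionally on $\mathcal F_{s-1}$, the number $m=m_{vs}$ is fixed, and $W=W_{vs}$ is a difference of two independent copies of the noise. Thus $W$ is symmetric and

$$
\mathbb EW^2=2\sigma_0^2,\qquad \mathbb Ee^{xW}\le e^{x^2},\qquad \mathbb EW^{2i}\le2\cdot4^i\,i!\quad(i\ge1).
$$

First we compute the means. We have $\mathbb E(m+W)^2-2\sigma_0^2=m^2$. The function $\psi(m)=\mathbb E[(m+W)|m+W|]$ is odd, and $\psi'(m)=2\mathbb E|m+W|\ge2|m|$. Hence $\psi(m)\ge m^2$ for $m\ge0$, and $\psi(m)\le-m^2$ for $m\le0$.

Next let $f(x)$ be $x^2$ or $x|x|$, and put $\Delta=f(m+W)-f(m)$. In both cases $|\Delta|\le2|mW|+W^2$. For $|\gamma|\le1/32$, symmetrization and convexity give

$$
\begin{aligned}
\mathbb Ee^{\gamma(\Delta-\mathbb E\Delta)}
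&\le\mathbb E\cosh(2\gamma\Delta)\\
&\le\tfrac12\mathbb E\cosh(8\gamma mW)+\tfrac12\mathbb E\cosh(4\gamma W^2)\\
&\le\tfrac12e^{64\gamma^2m^2}+\tfrac12+\sum_{i\ge1}(16\gamma)^{2i}
\ \le\ e^{C_1\gamma^2(1+m^2)}.
\end{aligned}
$$

Let $M_t=\sum_{s\le t}\{f(X_{vs})-\mathbb E[f(X_{vs})\mid\mathcal F_{s-1}]\}$. The processes

$$
\exp\{\pm\gamma M_t-C_1\gamma^2(t+D_t(v))\}
$$

are supermartingales. Take $\gamma=\sqrt{(\log n)/n}$, with $n$ so large that $\gamma\le1/32$ and $C_1\gamma\le1/2$. By Markov's inequality, outside an event of probability $2n^{-8}$,

$$
|M_t|\le\tfrac12D_t(v)+(C_1+8)\sqrt{n\log n}.
$$

Set $C_0=C_1+8$. A union bound over inputs, $v$, $t$ and $f$ has total probability at most $12n^{-4}$. The three assertions now follow from the computed means. ∎

**Proof of Lemma 4.** The entrywise bound fails with probability at most $n^2e^{-\ell^2/8}=n^{-6}$. When it holds, every $\mathcal C_t$ is contained in the deterministic set of multiples of $\ell/n$ within $4\ell$ of some $\Theta_{uj}$. This set has at most $9n^2$ elements.

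Fix $c$ in this set. Condition on $\mathcal F_{s-1}$ and on the entries $Z_{wj_s}$, $w\in B_s$. This determines $\mathbf 1\{v\notin B_s,\hat h_s\le c\}$. If the indicator equals one, neither $Z_{vj_s}$ nor $Z_{uj_s}$ has been conditioned on.

Each filtered noise increment therefore has conditional moment generating function at most $e^{x^2}$. The same holds for the unfiltered increments. Each of the stated sums exceeds $\ell\sqrt n$ in absolute value with probability at most $2e^{-\ell^2/4}=2n^{-16}$.

Conditionally on $\mathcal F_{s-1}$, the error in $\hat h_s$ is an average of $|B_s|$ independent noise variables. Its bound fails with probability at most $2e^{-\ell^2/2}$. There are $O(n^6)$ choices of input, object, time and grid value, so a union bound finishes the proof. ∎

### E. Toeplitz Matrices: Proof of Corollary 1

Put $\delta_i=\theta_i-\theta_{i+1}$, $q=\lceil n/2\rceil-1$ and $\delta^\circ=(\delta_1,\dots,\delta_q)$. By (5), $\|\delta^\circ\|_1\ge(\theta_1-\theta_{n-1})/2>0$.

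Consider a pair $a<b$ in (3). By reflection we may assume that $n-b\ge a-1$. Then $b<n$ and $a\le\lfloor n/2\rfloor$. The coordinates of $d^{ab}$ to the right of $b$ are

$$
\delta_i+\dots+\delta_{i+b-a-1},\qquad 1\le i\le n-b .
$$

These windows cover the indices $1,\dots,n-a-1$, and $n-a-1\ge q$. Since the $\delta_i$ are nonnegative, $\|d^{ab}\|_p\ge\|\delta^\circ\|_p$ for every $p\in[1,\infty]$. Hence $\kappa_2\ge\|\delta^\circ\|_2$ and $\kappa_*\ge\|\delta^\circ\|_*$.

Exchanging positions $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+1$ changes $\Theta$ by squared Frobenius distance

$$
4\sum_{i<\lfloor n/2\rfloor}\delta_i^2+4\sum_{i\le q}\delta_i^2\ \in\ \big(0,\ 8\|\delta^\circ\|_2^2\big].
$$

Thus $\rho\le\sqrt8\,\|\delta^\circ\|_2\le\sqrt8\,\kappa_2$. Parts (a) and (b) follow from Theorems 3 and 4 and (4).

For (c), it suffices to check that $\|\delta^\circ\|_2\le2\|\delta^\circ\|_*$.

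- For a flat band, $\delta^\circ$ has one nonzero coordinate.
- For a linear profile, its coordinates are equal and $q\ge n/4$.
- For a power law, $\delta_i=M\beta\int_i^{i+1}x^{-\beta-1}dx\le2\delta_1/(i+1)$, so $\|\delta^\circ\|_2\le2\delta_1$.

In each case $\kappa_*\ge\rho/(2\sqrt8)$, and Theorem 4 applies. ∎
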